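\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tc}{t_\text{conv}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf Load-Induced Drift in Sampled Singular Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A singular port-Hamiltonian source can feed a passive load while sliding on an ellipsoid, with a motion that does not depend on the load. We ask whether a digital implementation inherits this property. We consider smooth time-invariant systems with a static load that draws positive power at every nonzero state. The singular gain is bounded by $M$, the sampling period is $h$, and $M\to\infty$ with $hM\to0$. The amplitude error then vanishes, but the motion on the ellipsoid can acquire a load-dependent drift of order one. The drift is an explicit vector field multiplied by the share of the load power that the sampling error supplies. For a linear boundary layer, this share jumps from zero to one when $hM^2$ times the load power passes $2$. We determine the share by an averaging theorem for almost every trajectory that lands above this threshold, as long as it stays above it. The drift can stop an oscillator that feeds two unequal resistors. A load-independent change of the input matrix removes it.
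\end{abstract}

\section{Introduction}
Sandberg, Hassan, and Wu~\cite{shw} recently introduced port-Hamiltonian systems whose input gain $1/\sigma(x)$ is infinite on an ellipsoid $\cS=\{\sigma=0\}$. Their motivation was the inverter controller of~\cite{kong}. With a static passive load and an invertible input matrix, the state reaches $\cS$ in finite time and then slides according to $\dot x=\bar JQx$. The load is absent from this equation, so the system behaves as an ideal source. To make it implementable, \cite{shw} bounds the gain by a constant $M$, using either saturation or a linear boundary layer.

A digital controller also has a sampling period $h$. It is natural to expect the ideal behavior once $M$ is large and the largest state increment, of order $hM$, is small. We show that this is true of the amplitude but can fail for the motion along $\cS$. The limiting motion is
\begin{equation}\label{eq:drift}
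 \dot\xi=\bar J(\xi)Q\xi-\vartheta(t)\,q(\xi),\qquad 0\le\vartheta\le1 .
\end{equation}
Here $q$ is an explicit vector field that depends on the load, and $\vartheta$ is the share of the load power $p$ supplied by the sampling error. The parameter that governs $\vartheta$ is $\nu=\lim hM^2p$.

The effect has no counterpart for a bounded relay on a single attracting surface, where Euler approximations converge to the Filippov solution~\cite{filippov}. Sliding motions are known to depend on the implementation when the switch enters nonlinearly~\cite{utkin,bonet} or when switching surfaces intersect~\cite{jitter}. Our system has one surface and is affine in the gain. The drift arises because the chatter, although its amplitude vanishes, retains a nonzero quadratic variation.

The closest mechanisms come from other fields. Computing a drift from the second derivative of a projection onto a manifold is the method of Katzenberger~\cite{katz}. Oscillations of gradient descent at the edge of stability produce related drifts~\cite{arora,damian}. For finite $\nu>2$, our chatter is chaotic and is coupled in both directions to the slow motion. Averaging theorems of this kind exist for smooth expanding or hyperbolic fast dynamics~\cite{kifer,dsl}, and we borrow from~\cite{kifer} the idea of proving averaging through large deviations. Those theorems do not apply here, since our fast maps have corners or jumps. Corners can even make invariant densities unstable under perturbation~\cite{keller}.

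For smooth time-invariant systems with static loads and $p>0$ away from the origin, we contribute the following:
\begin{enumerate}
\item The drift law: Every limit obeys~\eqref{eq:drift} on $\cS$. For saturation, $\vartheta\ge\nu/(2+\nu)$, and $\vartheta=\nu/2$ where $\nu<1$. For the linear layer, $\vartheta=0$ where $\nu<2$. A modified input matrix gives $q=0$ for all these loads.
\item Averaging of chaotic chatter: For almost every initial state, $\vartheta=\Theta(\nu)$ as long as $\nu>2$ has held since landing on $\cS$. The function $\Theta$ depends only on which of the two gains is used. For both, $\Theta(\infty)=1$. For the linear layer, also $\Theta(\nu)\to1$ as $\nu\downarrow2$.
\item Sharp sampling conditions: If $q\neq0$ on a dense subset of $\cS$, saturation recovers the ideal motion exactly when $hM^2\to0$. For the linear layer, the threshold is $hM^2\max_\cS p=2$.
\end{enumerate}

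Section~\ref{sec:model} sets up the sampled system, Section~\ref{sec:drift} derives the drift law, and Section~\ref{sec:avg} proves the averaging theorem. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl} lists what remains open.

\subsubsection*{Notation} $Df$ is the Jacobian of $f$, and $|I|$ is the length of an interval $I$. The letter $C$ and the symbol $O(\cdot)$ refer to constants independent of $h$, $M$, and the sampling index. They may depend on a fixed compact set of states and a fixed time horizon.

\section{Sampled Singular Port-Hamiltonian Systems}\label{sec:model}
We recall the closed loop of~\cite{shw} and then describe its digital implementation.

\subsection{The Ideal Closed Loop}
Let $Q=Q^\top\succ0$, $\sigma(x)=\frac12(x^\top Qx-1)$, and $H=\frac12\sigma^2$. The source and its load are
\begin{equation}\label{eq:sph}
\begin{aligned}
 \dot x&=[\bar J(x)-\sigma(x)R(x)]Qx+\sigma^{-1}(x)\bar B(x)u,\\
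 y&=\bar B(x)^\top Qx,\qquad u=-K(y)y,
\end{aligned}
\end{equation}
where $x\in\R^n$, $\bar J=-\bar J^\top$, $R=R^\top\succeq0$, and $K=K^\top\succ0$.

\begin{assumption}\label{as:1}
The matrices $\bar J,R,\bar B$ are smooth on $\R^n\setminus\{0\}$, $K$ is smooth, and the load power $p(x):=y^\top K(y)y$ is positive for $x\ne0$.
\end{assumption}

The last condition holds if $\bar B$ is invertible, as in~\cite[Proposition~3]{shw}. Write~\eqref{eq:sph} as $\dot x=a(x)+b(x)/\sigma(x)$, with
\[
 a=(\bar J-\sigma R)Qx,\qquad b=-\bar BK(y)y .
\]
With $\rho=x^\top QRQx\ge0$, we have
\begin{equation}\label{eq:normal}
 \nabla\sigma^\top a=-\sigma\rho,\qquad \nabla\sigma^\top b=-p .
\end{equation}
Off $\cS$, a solution with $x(0)=x_0\neq0$ thus satisfies $\dot H\le-p$ and $\|\dot x\|\le C|\dot\sigma|$. It reaches a \emph{landing point} on $\cS$ at a finite time $\tc$. We continue it by the sliding dynamics $\dot x=\bar JQx$ of~\cite{shw} and call the result the \emph{ideal solution}.

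\subsection{Regularization and Sampling}
Both regularizations of~\cite{shw} replace $1/\sigma$ by $g(\sigma)=M\gamma(M\sigma)$, where $\gamma(s)=1/s$ for $|s|\ge1$. In the \emph{layer} $|s|\le1$,
\[
 \gamma_\text{sat}(s)=\sign s,\qquad \gamma_\text{lin}(s)=s .
\]
We take $\sign0=1$. The controller measures $u$ at the times $kh$. It either takes an Euler step, or holds the port term $g\bar Bu$ constant and integrates the rest exactly. In both cases,
\begin{equation}\label{eq:T}
 x_{k+1}=T(x_k):=\Psi(x_k,h,v_k),\qquad v_k:=hg(\sigma_k),
\end{equation}
where $\sigma_k=\sigma(x_k)$, the map $\Psi$ is smooth for small $(h,v)$, and
\begin{equation}\label{eq:Psi}
 \Psi(x,h,v)=x+ha(x)+vb(x)+O\big(h(h+|v|)\big).
\end{equation}
For the hold, $\Psi$ is the time-one value of $z'=ha(z)+vb(x)$, $z(0)=x$.

\begin{assumption}\label{as:2}
The pair $(h,M)$ runs through a sequence $(h_j,M_j)$ such that $h_j\ln j\to0$ and
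\[
 M\to\infty,\qquad hM\to0,\qquad hM^2\to\mu\in[0,\infty].
\]
\end{assumption}

Both assumptions are in force throughout, and $j$ is always taken large. The condition $h_j\ln j\to0$ is used only for statements about almost every initial state. Put $\epsilon:=hM+1/M$. Then $\epsilon\to0$, $|v_k|\le\epsilon$, and $4h\le\epsilon^2$. We first show that the amplitude is regulated correctly.

\begin{lemma}\label{lem:reach}
Let $\cA=\{x: r_1\le x^\top Qx\le r_2\}$ with $0<r_1<1<r_2$. There is a constant $C_0$ such that $\cA$ and $\cN:=\{|\sigma|\le C_0\epsilon\}$ are forward-invariant under $T$. Every orbit in $\cA$ enters $\cN$ at an index $k_0=O(1/h)$, and until then stays on one side of the layer. Moreover, $hk_0\to\tc$, and the orbit up to $k_0$ converges uniformly to the ideal solution.
\end{lemma}
\begin{proof}
By~\eqref{eq:normal} and~\eqref{eq:Psi}, with coefficients evaluated at $x_k$,
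\begin{equation}\label{eq:dsigma}
 \sigma_{k+1}-\sigma_k=-h\rho\sigma_k-pv_k+O\big((h+|v_k|)^2\big).
\end{equation}
If $|\sigma_k|\ge1/M$, then $h=\sigma_kv_k=O(|v_k|)$, and so
\[
 \sigma_{k+1}-\sigma_k=-\frac h{\sigma_k}\big(p+\sigma_k^2\rho+O(\epsilon)\big).
\]
The last factor lies between two positive constants. Hence, for a large $C_1\ge1$ and $|\sigma_k|\ge C_1\epsilon$, the sign of $\sigma$ is preserved and
\[
 \sigma_{k+1}^2\le\sigma_k^2-h/C,\quad \|x_{k+1}-x_k\|\le C(|\sigma_k|-|\sigma_{k+1}|).
\]
If $|\sigma_k|\le C_1\epsilon$, then $\sigma_{k+1}=O(\epsilon)$. This gives the invariance claims for some $C_0\ge C_1$. It also shows that from any $x_k$, reaching $\cN$ takes time $O(\sigma_k^2)$ and path length $O(|\sigma_k|)$. On $[0,\tc-\delta]$, the scheme is a consistent one-step method for a smooth equation, so it converges. The remaining time and path length tend to zero with $\delta$.
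\end{proof}

\section{Energy Balance and Drift}\label{sec:drift}
Introduce the scaled error $s_k:=M\sigma_k$ and the factor
\[
 w_k:=\sigma_kg(\sigma_k)=w(s_k),\qquad w(s):=s\gamma(s)\in[0,1].
\]
Thus $w_\text{sat}(s)=\min(|s|,1)$ and $w_\text{lin}(s)=\min(s^2,1)$. In continuous time, the regularized loop obeys $\dot H=-\sigma^2\rho-wp$. Only the fraction $w$ of the load power is charged to the storage $H$. Near $\cS$ this storage is almost empty, so a sampled system can sustain a positive average of $w$ only if the sampling error refills it.

We call $(\xi,\vartheta)$ a \emph{limit} from $x_0$ if, along a subsequence, $x_{\lfloor t/h\rfloor}\to\xi(t)$ locally uniformly and $w_{\lfloor t/h\rfloor}\to\vartheta(t)$ weak-$*$ in $L^\infty(0,\infty)$. On $\cS$, define
\begin{equation}\label{eq:q}
 q:=\frac1p\,\Pi\,(Db)\,b,\qquad \Pi:=I+\frac{b\,\nabla\sigma^\top}{p}.
\end{equation}
The matrix $\Pi$ projects along $b$ onto the tangent space of $\cS$. Hence $q$ vanishes exactly where the integral curve of $b$ has zero curvature.

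\begin{theorem}\label{thm:drift}
For either gain and every $x_0\ne0$:
\begin{enumerate}
\item[(i)] Every subsequence has a further subsequence with a limit $(\xi,\vartheta)$, and $\xi$ is the ideal solution on $[0,\tc]$.
\item[(ii)] For $t\ge\tc$, the curve $\xi$ is Lipschitz, lies in $\cS$, and satisfies~\eqref{eq:drift} almost everywhere.
\item[(iii)] For $\tc<t_1<t_2$, with sums over $t_1\le kh<t_2$,
\begin{align}
 \sum v_k^2&\to\int_{t_1}^{t_2}\frac{2\vartheta}{p(\xi)}\,dt,\label{eq:qv}\\
 \frac12\sum(\sigma_{k+1}-\sigma_k)^2&\to\int_{t_1}^{t_2}\vartheta\,p(\xi)\,dt.\label{eq:share}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reach}, it suffices to consider $k\ge k_0$ on a fixed time horizon. For $x$ near $\cS$, let $\pi(x)$ be the point where the integral curve of $b$ through $x$ meets $\cS$. The map $\pi$ is smooth because $p>0$, and $D\pi=\Pi$ on $\cS$. Differentiating $(D\pi)b=0$ along $b$ gives $D^2\pi[b,b]=-(D\pi)(Db)b$.

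Put $\xi_k=\pi(x_k)=x_k+O(\epsilon)$ and $e_k=\epsilon(h+v_k^2)$. Taylor expansion, \eqref{eq:Psi}, \eqref{eq:dsigma}, and $\sigma_kv_k=hw_k$ yield
\begin{align}
 \xi_{k+1}-\xi_k&=ha-\tfrac12pv_k^2\,q+O(e_k),\label{eq:dxi}\\
 (\sigma_{k+1}-\sigma_k)^2&=p^2v_k^2+O(e_k),\label{eq:ds2}\\
 H(x_{k+1})-H(x_k)&=p\big(\tfrac12pv_k^2-hw_k\big)+O(e_k),\label{eq:dH}
\end{align}
with $a,p,q$ evaluated at $\xi_k$. Since $H=O(\epsilon^2)$ on $\cN$, summing~\eqref{eq:dH} gives $\sum v_k^2=O(1)$. Therefore $\sum e_k=O(\epsilon)$ and $\sum\|\xi_{k+1}-\xi_k\|=O(1)$.

Let $\phi$ be smooth on $\cS$. Multiply~\eqref{eq:dH} by $(\phi/p)(\xi_k)$ and sum by parts. The left side is $O(\epsilon^2)$, since the multiplier has bounded total variation. Thus, over any range of consecutive indices,
\begin{equation}\label{eq:balance}
 \sum\phi(\xi_k)\big(\tfrac12p(\xi_k)v_k^2-hw_k\big)=O(\epsilon).
\end{equation}
Taking $\phi=q$ and using~\eqref{eq:dxi}, we obtain
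\[
 \xi_l-\xi_k=h\sum_{i=k}^{l-1}\big(a(\xi_i)-w_iq(\xi_i)\big)+O(\epsilon).
\]
The Arzel\`a--Ascoli theorem and weak-$*$ compactness give (i). Passing to the limit gives (ii), because $a=\bar JQ\xi$ on $\cS$. For (iii), take $\phi=2/p$ and $\phi=p$ in~\eqref{eq:balance} and use~\eqref{eq:ds2}.
\end{proof}

The left side of~\eqref{eq:share} is the energy created by the error in the chain rule for $H=\frac12\sigma^2$. This identifies $\vartheta$ as the share of the load power that sampling supplies. The same balance determines $\vartheta$ in several regimes. Put
\[
 \nu(t):=\mu\,p(\xi(t)).
\]
If $\mu<\infty$, then $s_k$ is bounded on $\cN$, and multiplying~\eqref{eq:dsigma} by $M$ gives, uniformly on $\cN$,
\begin{equation}\label{eq:fast}
 s_{k+1}=s_k-\mu p(x_k)\gamma(s_k)+o(1).
\end{equation}

\begin{proposition}\label{prop:bounds}
For every $x_0\ne0$, every limit, and almost every $t>\tc$:
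\begin{enumerate}
\item[(i)] With the linear layer, $\vartheta=0$ where $\nu<2$.
\item[(ii)] With saturation, $\nu/(2+\nu)\le\vartheta\le\nu/2$. In particular, $\vartheta=0$ if $\mu=0$ and $\vartheta=1$ if $\mu=\infty$.
\item[(iii)] With saturation, $\vartheta=\nu/2$ where $\nu<1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Here $\gamma^2\le w$, so $v_k^2\le h^2M^2w_k$. By~\eqref{eq:qv}, $2\vartheta\le\nu\vartheta$.

(ii): Always $v_k^2\le h^2M^2$, with equality in the layer, and $w_k=1$ outside the layer. Hence $hw_k+v_k^2/(hM^2)\ge h$. By~\eqref{eq:qv}, $2\vartheta\le\nu$, and $\vartheta+2\vartheta/\nu\ge1$ if $\mu>0$.

(iii): Take a compact time interval on which $0<\nu<1$. By~\eqref{eq:fast}, $|s_k|$ decreases by at least a fixed amount per step until $|s_k|\le1$. After that, $|s_{k+1}|\le\max(\nu,1-\nu)+o(1)<1$. So $v_k^2=h^2M^2$ for all but boundedly many steps, and~\eqref{eq:qv} gives the claim.
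\end{proof}

Formula~\eqref{eq:q} also shows how to remove the drift without knowing the load.

\begin{proposition}\label{prop:fix}
In~\eqref{eq:sph}, replace $\bar B$ by
\[
 \hat B(x):=\frac{xx^\top Q}{x^\top Qx}\,\bar B(x).
\]
The output map, the identity $\dot H=-\sigma^2\rho+y^\top u$ off $\cS$, and the ideal sliding dynamics are unchanged. For either gain, every $\mu\in[0,\infty]$, and every $x_0\ne0$, the sampled trajectories converge to the ideal solution of the modified system.
\end{proposition}
\begin{proof}
We have $\hat B^\top Qx=\bar B^\top Qx$, which gives the first assertion and preserves Assumption~\ref{as:1}. The new field $b=-p\,x/(x^\top Qx)$ is radial. Hence $(Db)b$ is parallel to $b$, and $q=0$. Apply Theorem~\ref{thm:drift}.
\end{proof}

\begin{remark}
The drift needs both an unbounded gain and a sampled port term. A bounded gain gives $\sum v_k^2=O(h)$. If only the scalar $g$ is held while $\bar Bu$ acts in continuous time, then $\frac d{dt}\pi(x)=(D\pi)a$ near $\cS$, in agreement with the equivalent control method~\cite{utkin}.
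\end{remark}

\section{Averaging the Chatter}\label{sec:avg}
We now determine $\vartheta$ for $\nu>2$. We first study~\eqref{eq:fast} with the load power frozen, and then transfer the result to the coupled system by a volume estimate.

\subsection{The Chatter Map}
For $2<\nu<\infty$, let
\[
 f(s):=s-\nu\gamma(s),
\]
which maps $I=[-L,L]$ into itself whenever $L\ge\nu$. Outside the layer, $f$ is a rescaling of Boole's transformation~\cite{adler} and has slope $1+\nu/s^2$. In the linear layer, $|f'|=\nu-1>1$. In the saturated layer $f'=1$, but the next point lies outside the layer, since $|f(s)|\ge\nu-1$. Thus the second iterate is uniformly expanding on $I$.

We use the following form of the theorems of Lasota--Yorke~\cite{lasota} and Li--Yorke~\cite{liyorke}, obtained by applying them to the second iterate. Let $F$ be a continuous, piecewise $C^2$ map of a compact interval with $\inf|(F^2)'|>1$. Then $F$ has a finite, nonzero number of ergodic absolutely continuous invariant probability measures. Each is equivalent to Lebesgue measure on its support, which is a forward-invariant finite union of intervals. The supports have disjoint interiors, and almost every orbit enters one of them.

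\begin{proposition}\label{prop:Theta}
For either gain and $2<\nu<\infty$, the limit
\[
 \Theta(\nu):=\lim_{N\to\infty}\frac1N\sum_{i=0}^{N-1}w(f^i(s))
\]
exists and has the same positive value for almost every $s$. For the linear layer,
\begin{equation}\label{eq:Thetalin}
 \Theta(\nu)\ge1-\frac{\mathrm e}{\nu-1},\qquad \lim_{\nu\downarrow2}\Theta(\nu)=1 .
\end{equation}
\end{proposition}
\begin{proof}
The magnitude $r=|s|$ evolves under the continuous map $F(r)=|f(r)|$ of $[0,L]$. Let $U$ be one of the supports above. Its interior contains a local extremum of $F$, since otherwise $F^2$ would map a longest component of $U$ onto a longer interval. For saturation, the only interior extremum is $\sqrt\nu$. For the linear layer, the extrema are $1$ and $\sqrt\nu$. If $\sqrt\nu$ is interior to $U$, then $U$ contains an interval $[0,\delta]$, and by iteration $[0,\nu-1]$. So $1$ is interior to $U$ in either case. For each gain there is therefore only one support. Birkhoff's theorem gives the first claim, with $\Theta>0$ because $w(s)>0$ for $s\neq0$.

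Now take the linear layer. The preimages of a point that lie outside the layer belong to a pair $\{s,-\nu/s\}$, whose reciprocal slopes $s^2/(s^2+\nu)$ and $\nu/(s^2+\nu)$ add up to one. There is at most one preimage in the layer. Let $m_N(s)$ count the visits to the layer in $N$ steps. Changing variables $N$ times gives
\[
 \frac1{|I|}\int_I\mathrm e^{m_N(s)}ds\le\Big(1+\frac{\mathrm e}{\nu-1}\Big)^N .
\]
By Jensen's inequality, the mean of $m_N/N$ is at most $\mathrm e/(\nu-1)$. Since $w=1$ outside the layer, the lower bound follows. For $\nu$ close to $2$, the interval $[F(\nu-1),\nu-1]$ is invariant under $F$. It shrinks to $\{1\}$ as $\nu\downarrow2$, which gives the limit.
\end{proof}

We need a version of this result that survives perturbation. Cut $I$ at $\pm1$, and for saturation also at $0$, into \emph{closed} intervals $I_\alpha$. Let $f_\alpha$ be the smooth branch of $f$ on $I_\alpha$. The \emph{cylinder} $I_\ba$ of a word $\ba=(\alpha_0,\dots,\alpha_{N-1})$ consists of all $s_0$ for which
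\[
 s_i\in I_{\alpha_i},\qquad s_{i+1}=f_{\alpha_i}(s_i),\qquad 0\le i<N .
\]
It is a closed interval, a point, or empty. Single points must be retained, since a perturbation can turn them into intervals.

Write $f_\ba(s_0)=s_N$. The \emph{weight} of $\ba$ is $W(\ba)=\max_{I_\ba}1/|f_\ba'|$, or zero if $I_\ba$ is empty. Clearly $W(\ba\bb)\le W(\ba)W(\bb)$. We call $\ba$ \emph{$\delta$-bad} if its average $\frac1N\sum_{i<N}w(s_i)$ differs from $\Theta(\nu)$ by at least $\delta$ somewhere on $I_\ba$.

\begin{lemma}\label{lem:words}
Let $V\subset(2,\infty)$ be a compact interval and $L\ge\max V$. Then $\Theta$ is continuous on $V$, and there is $Z\ge1$ with the following property. For all $\delta,\eta>0$ there is an $N$ such that, for every $\nu\in V$, the words of length $N$ have total weight at most $Z$, and the $\delta$-bad ones at most $\eta$.
\end{lemma}
\begin{proof}
We use two preliminary facts. First, $f^2$ expands, while $w$ and $\ln|f_\alpha'|$ are Lipschitz. Summing a geometric series shows that $\sum_{i<N}w(s_i)$ and $\ln|f_\ba'|$ oscillate by at most a constant on each cylinder, uniformly in $N$ and $\nu\in V$ (bounded distortion). Second, for a fixed word, the set $\{(s,\nu):s\in I_\ba\}$ is compact, and $f'_\ba$ and the average are continuous on it. In particular, $W(\ba)$ is upper semicontinuous in $\nu$.

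\emph{Step 1: Words through one point.} Given $s_0$, the magnitudes $r_i=|s_i|$ do not depend on the branches chosen. Hence, for words of length $N$,
\begin{equation}\label{eq:prod}
 \sum_{\ba:\,s_0\in I_\ba}\frac1{|f_\ba'(s_0)|}=\prod_{i<N}E(r_i),
\end{equation}
where $E(r):=\sum_{\alpha:\,r\in I_\alpha}1/|f_\alpha'(r)|$. For $1<r\le L$, we have $E(r)=r^2/(r^2+\nu)\le E(L)<1$.

For the linear layer, $E(r)=1/(\nu-1)<1$ if $r<1$. The value $1$ is followed by $\nu-1$, and
\[
 E(1)E(\nu-1)=\frac{2\nu(\nu-1)}{\nu^3+1}<1 .
\]
For saturation, $E(0)=2$, $E=1$ on $(0,1)$, and $E(1)=(\nu+2)/(\nu+1)$. Unless it comes first, the value $0$ is preceded by $\sqrt\nu$, and $E(\sqrt\nu)E(0)=1$. Delete all such pairs. Each is followed by $\nu$ or ends the sequence, so at least $(N-2)/3$ terms remain. Among them, apart from the last, a value in $(0,1)$ is followed by a value above $1$. The value $1$ is followed by $\nu-1$ or $\nu$, and
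\[
 E(1)E(\nu-1)\le E(1)E(\nu)=\frac{\nu(\nu+2)}{(\nu+1)^2}<1 .
\]
For both gains, \eqref{eq:prod} therefore tends to zero as $N\to\infty$, uniformly in $s_0$.

\emph{Step 2: A recursion for the weights.} Fix $\nu_0\in V$. By Step~1 and bounded distortion, there is an $N_1$ such that the words of length $N_1$ whose cylinders contain any given point weigh less than $1/2$ in total. By compactness and semicontinuity, there is an $\ell>0$ such that, for all $\nu$ near $\nu_0$, the same holds for the words whose cylinders meet any given interval shorter than $\ell$.

Let $\ba$ be any word. If $f_\ba(I_\ba)$ is shorter than $\ell$, this bound applies to the continuations of $\ba$. Otherwise, bounded distortion gives $W(\ba)\le C|I_\ba|/\ell$. In both cases, summing over $\bb$ of length $N_1$,
\begin{equation}\label{eq:rec}
 \sum_\bb W(\ba\bb)\le\tfrac12W(\ba)+C|I_\ba| .
\end{equation}
Cylinders of words of equal length have disjoint interiors. So the total weight $Z_N$ obeys $Z_{N+N_1}\le Z_N/2+C$, and also $Z_N\le4^N$. Covering $V$ by finitely many neighborhoods gives one bound $Z\ge1$ for all $N$ and all $\nu\in V$.

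For fixed $\nu$, let $B(\delta)\le Z$ be the upper limit, as $N\to\infty$, of the total weight of the $\delta$-bad words. If $\ba\bb$ is $\delta$-bad and $\ba$ is long, then $\ba$ is $\delta/2$-bad. The total length of the $\delta/2$-bad cylinders tends to zero, by Proposition~\ref{prop:Theta} and bounded distortion. Hence~\eqref{eq:rec} gives $B(\delta)\le B(\delta/2)/2$. Iterating, we find $B(\delta)=0$.

\emph{Step 3: Uniformity in $\nu$.} Put $\delta'=\delta/4$ and choose $\eta'>0$ with $Z^2\eta'/\delta'\le\min(\eta,1/2)$. Fix $\nu_0\in V$. Call a word \emph{deviant} if its average differs from the fixed number $\Theta(\nu_0)$ by at least $\delta'$ somewhere on its cylinder. By Step~2, for some $N_0$ the deviant words of length $N_0$ weigh less than $\eta'$ at $\nu_0$. By the second preliminary fact, this persists for $\nu$ near $\nu_0$.

For such $\nu$, consider the words of length $lN_0$ whose average differs from $\Theta(\nu_0)$ by at least $2\delta'$ somewhere. At least $\delta'l$ of their $l$ blocks are deviant. The words with a deviant block in a prescribed position weigh at most $Z^2\eta'$. So the words under consideration weigh at most $Z^2\eta'/\delta'$.

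Since $|I_\ba|\le|I|W(\ba)$, their cylinders cover at most half of $I$. Letting $l\to\infty$ gives $|\Theta(\nu)-\Theta(\nu_0)|\le2\delta'$. This proves continuity. It also shows that the words just estimated include all $\delta$-bad words of length $lN_0$. Finally, cover $V$ by finitely many such neighborhoods and let $N$ be a common multiple of their lengths $N_0$.
\end{proof}

\subsection{The Coupled System}
We set $\Theta(\infty):=1$.

\begin{theorem}\label{thm:avg}
For either gain and Lebesgue-almost every $x_0$, every limit has the following property. If $\mu p(\xi(t))>2$ on $[\tc,t_1]$, then almost everywhere on this interval $\vartheta=\Theta(\nu)$, and so
\begin{equation}\label{eq:avg}
 \dot\xi=\bar J(\xi)Q\xi-\Theta\big(\mu p(\xi)\big)\,q(\xi).
\end{equation}
If $\mu=\infty$, then for almost every $x_0$ the whole sequence converges, and $\dot\xi=\bar J(\xi)Q\xi-q(\xi)$ for $t>\tc$.
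\end{theorem}
\begin{proof}
Fix an annulus $\cA$ as in Lemma~\ref{lem:reach}, a horizon $t_f$, and $\delta\in(0,1)$. We will exclude sets of initial states of volume at most $\mathrm e^{-c/h}$, with $c>0$. These volumes are summable because $h_j\ln j\to0$. By the Borel--Cantelli lemma, almost every $x_0$ is excluded only finitely often. Countably many choices of the fixed parameters will suffice.

\emph{Step 1: Branches and Jacobians.} We may modify the coefficients near the origin to make them smooth there. For $|v|\le hM$, the map $x\mapsto\Psi(x,h,v)$ is then $O(\epsilon)$-close to the identity in $C^1$ on a large ball. Let $\chi(z,v)$ be its inverse. For $z\in\cA$, put $\zeta(v)=\sigma(\chi(z,v))$. By~\eqref{eq:normal} and~\eqref{eq:Psi}, $\zeta'=p(z)+O(\epsilon)>0$.

The preimages of $z$ under $T$ correspond to zeros of $v-hg(\zeta(v))$. Each smooth branch of $g$ corresponds to an interval of $v$, on which this function has derivative $1-hg'\zeta'$. The derivative is at least $1$, except in the linear layer. There it is negative provided that $hM^2p(z)\ge3/2$, which holds wherever the layer is used below. Thus $z$ has at most one preimage in each branch. The formula for the determinant of a rank-one update gives
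\begin{equation}\label{eq:jac}
 \det DT=(1+O(\epsilon))\big[1-hM^2\gamma'(s)\big(p+O(\epsilon)\big)\big],
\end{equation}
where $s=M\sigma(x)$.

\emph{Step 2: The case $\mu=\infty$.} Saturation is covered by Proposition~\ref{prop:bounds}. For the linear layer, \eqref{eq:jac} gives $|\det DT|\ge1/2$ everywhere in $\cA$, and $|\det DT|\ge\Lambda$ in the layer, where $\Lambda\to\infty$. Let $k=\lfloor t_f/h\rfloor$. There are $3^k$ sequences of branches, and $T^k$ is injective on the set following each of them. The initial states that visit the layer at least $\delta k$ times in $k$ steps thus have volume at most $C6^k\Lambda^{-\delta k}\le\mathrm e^{-k}$. As $\delta$ and $t_f$ are arbitrary, $\vartheta=1$. The limiting equation is smooth, so the limit is unique and the whole sequence converges.

\emph{Step 3: One block, for $\mu<\infty$.} Fix a compact interval $V\subset(2,\infty)$ and a bound $L\ge\max V$ for $|M\sigma|$ on $\cN$. Take $Z$ from Lemma~\ref{lem:words}, choose $\eta$ with $(2Z+2)\eta^\delta\le1/\mathrm e$, and take the corresponding $N$. Let $\cN_V=\{x\in\cN:\mu p(x)\in V\}$. Call $x\in\cN_V$ \emph{bad} if the average of $w$ over its first $N$ steps differs from $\Theta(\mu p(x))$ by at least $\delta$. We claim that, for large $j$ and every $z$,
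\begin{equation}\label{eq:block}
 \sum_{x}\frac1{|\det DT^N(x)|}\le2Z,\quad
 \sum_{x\text{ bad}}\frac1{|\det DT^N(x)|}\le2\eta,
\end{equation}
where the sums run over $x\in\cN_V$ with $T^N(x)=z$.

Suppose one of these bounds fails along a sequence of points $z_j$. By Step~1, distinct preimages follow distinct words. Their $N$-step orbits lie within $O(N\epsilon)$ of $z_j$. Pass to a subsequence on which $\mu p(z_j)\to\nu\in V$, the set of words in the failing sum is fixed, and all their scaled orbits converge. By~\eqref{eq:fast}, the orbit with word $\ba$ converges to an orbit starting at some $s_0\in I_\ba$. By~\eqref{eq:jac}, its term converges to $1/|f_\ba'(s_0)|\le W(\ba)$. Bad points give $\delta$-bad words, since $w$ and $\Theta$ are continuous. This contradicts Lemma~\ref{lem:words} and proves~\eqref{eq:block}.

\emph{Step 4: Many blocks.} Let $G=1/\eta$ at bad points and $G=1$ elsewhere. By~\eqref{eq:block} and a change of variables,
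\[
 \int_{\cN_V}G\cdot(\phi\circ T^N)\,dx\le(2Z+2)\int_\cN\phi\,dx
\]
for all measurable $\phi\ge0$. Put $l_*=t_f/(Nh)$ and let $l\le l_*$. Consider the points $x$ for which $x,T^N(x),\dots,T^{(l-1)N}(x)$ all lie in $\cN_V$ and at least $\delta l_*$ of them are bad. Iterating the last inequality $l$ times bounds their volume by
\[
 C(2Z+2)^{l}\eta^{\delta l_*}\le C\mathrm e^{-l_*}.
\]
We exclude the initial states that enter $\cN$ at such a point, for some $l$. For a given entry index $k_0$ and a given side of $\cS$, the map $T^{k_0}$ is injective by Step~1. Its Jacobian is at least $(1-C\epsilon)^{k_0}=\mathrm e^{-o(1/h)}$. There are $O(h^{-2})$ choices of $(k_0,l)$, so the excluded volume is at most $\mathrm e^{-c/h}$.

Now let $x_0$ be excluded only finitely often. Let a limit satisfy $\nu(t)\in\operatorname{int}V$ on $[\tc,t_1]$, with $t_1<t_f$. For large $j$ in its subsequence, all blocks between entry and time $t_1$ start in $\cN_V$, and the bad ones occupy time at most $\delta t_f$. Summing over blocks and passing to the limit gives
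\[
 \Big|\int_{\tc}^{t}\big(\vartheta-\Theta(\nu)\big)\,dt'\Big|\le2\delta t_f,\qquad \tc\le t\le t_1 .
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

Some initial states must be excluded. With the hold and the linear layer, for instance, an orbit that starts on $\cS$ stays there and has $\vartheta=0$.

\begin{corollary}\label{cor:sharp}
Suppose $q\neq0$ on a dense subset of $\cS$. The sampled trajectories converge to the ideal solution for every $x_0\ne0$ if $\mu=0$ (saturation) or $\mu\max_\cS p<2$ (linear layer). They fail to do so on a set of positive measure if $\mu>0$ (saturation) or $\mu\max_\cS p>2$ (linear layer).
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:drift} and Proposition~\ref{prop:bounds}. For the second, choose a point of $\cS$ where $q\ne0$ and, for the linear layer, $\mu p>2$. Initial states near this point land near it. For almost all of them, Proposition~\ref{prop:bounds}(ii) or Theorem~\ref{thm:avg} gives $\vartheta q\ne0$ almost everywhere on an interval after $\tc$.
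\end{proof}

\section{Examples}\label{sec:ex}
Both examples are analytical and use constant $\bar B$ and $K$. Then $b=-Ax$, where $A=\bar BK\bar B^\top Q$ is self-adjoint and positive definite in the inner product defined by $Q$. With $\beta_i=\xi^\top QA^i\xi$, we have $p=\beta_1$, and~\eqref{eq:q} gives
\begin{equation}\label{eq:lin}
 q=\frac{\beta_1A^2\xi-\beta_2A\xi}{\beta_1^2},\quad
 \nabla p^\top q=\frac{2(\beta_1\beta_3-\beta_2^2)}{\beta_1^2}\ge0,
\end{equation}
by the Cauchy--Schwarz inequality. So the drift $-q$ points toward lower load power. It vanishes only at eigenvectors of $A$, and Corollary~\ref{cor:sharp} applies whenever $A$ is not a multiple of the identity.

\begin{example}[Two Resistors Stop an Oscillator]
Let $n=2$, $Q=\bar B=I$, $K=\operatorname{diag}(\kappa_1,\kappa_2)$, and $\bar J=\left[\begin{smallmatrix}0&-\omega_0\\ \omega_0&0\end{smallmatrix}\right]$ with $\omega_0>0$. The ideal solution rotates at frequency $\omega_0$. With $\xi=(\cos\theta,\sin\theta)$, equation~\eqref{eq:drift} becomes
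\[
 \dot\theta=\omega_0-\vartheta\,d(\theta),\quad
 d(\theta)=\frac{\kappa_1\kappa_2(\kappa_2-\kappa_1)\sin\theta\cos\theta}{(\kappa_1\cos^2\theta+\kappa_2\sin^2\theta)^2}.
\]
Take $\omega_0=2\pi$, $\kappa_1=1$, and $\kappa_2=10$. Where $\tan\theta=1/5$, we have $p=35/26$ and $\frac23d=312/49>2\pi$. Near these angles, $\vartheta>2/3$ in each of two cases:
\begin{itemize}
\item saturation with $\mu\ge3$, for every $x_0\ne0$, by Proposition~\ref{prop:bounds};
\item the linear layer with $\mu\ge7$, for almost every $x_0$, by Theorem~\ref{thm:avg} and~\eqref{eq:Thetalin}.
\end{itemize}
The phase then cannot pass these angles forward, nor pass multiples of $\pi$ backward. It stays bounded, so the limit has the correct amplitude and no sustained rotation. In contrast, the linear layer with $\mu<1/5$ gives the ideal rotation.

The load need not be heavy. At $\tan\theta=\sqrt{\kappa_1/\kappa_2}$, we have $d=(\kappa_2^2-\kappa_1^2)/(4\sqrt{\kappa_1\kappa_2})$. For $\mu=\infty$ and any $\omega_0$ and $\kappa_2$, a small enough $\kappa_1>0$ therefore stops the rotation.
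\end{example}

\begin{example}[Sampling Sets the Delivered Power]
Let $\bar J=0$, so that the ideal solution rests at its landing point $\xi_0$. Use the linear layer with $0<\mu<\infty$, and let $\lambda_1$ be the smallest eigenvalue of $A$. Suppose $x_0$ lies outside the null set of Theorem~\ref{thm:avg} and $\xi_0$ has a nonzero component in the eigenspace of $\lambda_1$. Then every limit satisfies
\[
 \lim_{t\to\infty}p(\xi(t))=\max\big\{\lambda_1,\ \min\{p(\xi_0),\,2/\mu\}\big\}.
\]
Indeed, $p$ is nonincreasing by~\eqref{eq:lin}. By Proposition~\ref{prop:bounds}(i), it is constant once $p\le2/\mu$. Suppose this never happens. Then Theorem~\ref{thm:avg} applies for all time, and $\vartheta$ has a positive lower bound by Proposition~\ref{prop:Theta} and Lemma~\ref{lem:words}. The component of $\xi$ in the lowest eigenspace grows at the exponential rate
\[
 \frac{\vartheta\lambda_1}{p}\Big(\frac{\beta_2}{\beta_1}-\lambda_1\Big)\ge\frac{\vartheta\lambda_1}{p}(p-\lambda_1).
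\]
Since this component is bounded, $p\to\lambda_1$. In particular, if $\lambda_1<2/\mu<p(\xi_0)$, the final power is $2/\mu$, a value set by the implementation alone. This parallels the self-stabilization of gradient descent in~\cite{damian}.
\end{example}

\section{Conclusions}\label{sec:concl}
A sampled singular port-Hamiltonian source can regulate its amplitude perfectly in the limit and still follow the wrong motion. Part of the load power is then supplied by the sampling error, and the same share multiplies a drift along the singular set. Under our assumptions, the drift is avoided by using the linear layer with $\mu\max_\cS p<2$, or by using the input matrix of Proposition~\ref{prop:fix}.

Several cases remain open. For finite $\mu$, we have in general only bounds on $\vartheta$ for saturation with $1\le\nu\le2$, for the linear layer at $\nu=2$, and for motions that enter $\{\nu>2\}$ from $\{\nu\le2\}$. We proved that $\Theta$ is continuous, which does not by itself make solutions of~\eqref{eq:avg} unique. We have not treated dynamic loads, outputs that vanish somewhere on $\cS$ (as in the single-port simulations of~\cite{shw}), or sequences with $hM\not\to0$.

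\end{document}
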